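\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FIM}{\mathcal{I}}
\DeclareMathOperator{\supp}{supp}

\title{Sparsity at Full Fisher Rank in Kolmogorov-Arnold Networks and Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tavory and Feder showed that a zero coefficient of a Kolmogorov-Arnold Network (KAN) need not be a null direction of the Fisher information, and they found the Fisher rank of a single edge. We determine how many coefficients can vanish together before the Fisher matrix of the whole network, zeroed coordinates included, must become singular. For B-splines of degree at least two on simple knots that straddle the origin, and widths $n_0,\dots,n_{L-1}\ge4$, the least number of nonzero coefficients at full rank is exactly $2n_1+\sum_{\ell=2}^{L-1}\max(2n_\ell,n_{\ell-1})+n_{L-1}$, whatever the grid size. For ReLU multilayer perceptrons of widths at least two, we find the corresponding number up to a factor of about two. In both architectures we also find the sharp threshold at which a random pruning mask admits maximal Fisher rank. It coincides with the threshold at which pruning disconnects a node. The results concern exact rank at suitably chosen parameter values and give no bound on conditioning.
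\end{abstract}

\section{Introduction}
\label{sec:intro}

A network with few nonzero parameters looks simple. This impression matters for Kolmogorov-Arnold Networks (KANs), which are sparsified so that their edge functions can be read~\cite{liu}. The Fisher information measures something else: its rank counts the parameter directions that the data can detect.

Tavory and Feder~\cite{tf} separated the two notions. Under a nondegeneracy condition, they proved that the Fisher block of one KAN edge loses rank exactly at the spline atoms that the data do not reach or that do not transmit to the output. They also checked numerically that zeroing one parameter preserves the rank of a block, both in a KAN and in a rectified linear unit (ReLU) multilayer perceptron (MLP).

\bigskip

We ask how far this separation goes. Enough zeros will close a path. Even while all paths are open, perturbations on different edges may cancel, and an edge block cannot detect this. We therefore use the Fisher matrix $\FIM(\theta)$ of \emph{all} parameters of the fully connected network, and evaluate it at a sparse~$\theta$.

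For a scalar-output spline KAN with widths $n_0,\dots,n_{L-1}\ge4$, we show that the sparsest $\theta$ with $\FIM(\theta)\succ0$ has exactly
\begin{equation}
\label{eq:count}
m_{\rm KAN}=2n_1+\sum_{\ell=2}^{L-1}\max(2n_\ell,n_{\ell-1})+n_{L-1}
\end{equation}
nonzero coefficients. For example, take 100 inputs, three hidden layers of width 100, and 16 cubic atoms per edge. The network has $481{,}600$ coefficients. It can have Fisher rank $481{,}600$ with only 700 of them nonzero, and it cannot with 699.

\bigskip

\paragraph*{Contributions}
\begin{enumerate}
\item We prove~\eqref{eq:count} by a lower bound and a matching construction, at every depth (Theorem~\ref{thm:exact}).
\item We show that every sufficiently connected KAN mask admits full rank, whichever atoms it retains (Theorem~\ref{thm:mask}).
\item We show that a ReLU MLP of widths at least two attains maximal rank with a number of nonzero weights linear in the number of units (Theorem~\ref{thm:relu}). This strengthens the dimension theorem of Grillo and Mont\'ufar~\cite{gm}, which places no limit on the number of weights.
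\item We obtain the sharp threshold for maximal rank under random pruning in both architectures (Theorem~\ref{thm:threshold}).
\end{enumerate}

\bigskip

\paragraph*{Outline}
Section~\ref{sec:geometry} gives a finite certificate for full Fisher rank in a KAN. Section~\ref{sec:sparse} presents the sparse networks, first KANs and then MLPs. Section~\ref{sec:pruning} turns to pruning, and Section~\ref{sec:discussion} discusses earlier work and open questions. The two KAN constructions are carried out in the appendices.

\section{Whole-Network Fisher Geometry of KANs}
\label{sec:geometry}

A spline loses smoothness at its knots. At an input where nodes in two consecutive layers both sit at knots, this loss isolates the edge between them, even if that edge carries the zero function. We turn this observation into a rank criterion.

\subsection{Model and masks}

The network has layers $V_0,\dots,V_L$ of widths $n_0,\dots,n_{L-1},1$, where $L\ge2$, and output node~$o$. Fix a degree $k\ge2$ and knots $\tau_0<\dots<\tau_{G+k}$. For $1\le i\le G$, the atom $b_i$ is the B-spline with knots $\tau_{i-1},\dots,\tau_{i+k}$, equal to zero outside $\supp b_i=[\tau_{i-1},\tau_{i+k}]$. Input nodes have values $h_p(x)=x_p$, and for $v\in V_\ell$,
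\[
h_v=\sum_{p\in V_{\ell-1}}\phi_{pv}(h_p),\qquad
\phi_{pv}=\sum_{i=1}^G\theta_{pvi}b_i .
\]
We assume that the support of the input $X$ contains an open cube $\Omega\supset[\tau_0,\tau_{G+k}]^{n_0}$, as it does for standard Gaussian inputs. With Gaussian observation noise,
\[
\FIM(\theta)=\sigma^{-2}\,\E\bigl[\nabla_\theta h_o(X)\nabla_\theta h_o(X)^\top\bigr].
\]
Any other positive observation information gives the same kernel~\cite[Prop.~2]{tf}. Call $\theta$ \emph{regular} if $\FIM(\theta)$ is nonsingular.

A parameter direction $u$ places a spline $u_{pv}$ on each edge. With a dot denoting the derivative along~$u$,
\begin{equation}
\label{eq:tangent}
\dot h_v=g_v+\sum_p\phi_{pv}'(h_p)\dot h_p,\qquad
g_v=\sum_pu_{pv}(h_p).
\end{equation}
Every $h_v$ is $C^1$ in $(x,\theta)$, so a Fisher null has $\dot h_o\equiv0$ on~$\Omega$.

A \emph{mask} is a set $S$ of triples $(p,v,i)$, and $\R^S$ is the space of parameters that vanish outside~$S$. If $S$ contains some $(p,v,i)$, then $p$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of~$p$. The mask restricts $\theta$ but never the direction~$u$.

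We use three standard spline facts~\cite{deboor,schumaker}.
\begin{itemize}
\item[(S1)] In the interior of its support, $b_i$ is positive and has exactly one critical point, its peak.
\item[(S2)] Each $f$ in the span of the atoms has a unique expansion $\sum_s[f]_s(z-s)_+^k$ over the knots~$s$. The coefficient $[b_i]_s$ is nonzero exactly at the knots of~$b_i$. If $[f]_s=0$ at all other knots, then $f$ is a multiple of~$b_i$.
\item[(S3)] In the interior of $\supp b_i\cap\supp b_{i+1}$, the Wronskian $b_ib_{i+1}'-b_i'b_{i+1}$ has no zero, and no nonzero combination of the two atoms is constant on an interval.
\end{itemize}
The first part of (S3) is the Schoenberg-Whitney theorem at a double node. The second holds because, on an extended knot sequence, a spline is constant on a knot interval only if its $k+1\ge3$ active coefficients agree.

\subsection{Knot crossings}

Fix $\theta\in\R^S$ and $x\in\Omega$. A triple $(p,v,i)\in S$ is \emph{live} if $b_i(h_p(x))>0$. A hidden node is \emph{live} if a live triple enters it. It is \emph{frozen} if $h_p(x)\notin\supp b_i$ for every triple $(p,v,i)\in S$ entering it. Both properties persist near $(x,\theta)$ in $\Omega\times\R^S$, and a frozen node is identically zero there.

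Let $v\in V_\ell$ be hidden, let $p$ be any node of $V_{\ell-1}$, and let $s$ be a knot. We call $x$ a \emph{witness} for $(p,s,v)$ if the following hold.
\begin{itemize}
\item[(W1)] $h_p(x)=s$, the value $t=h_v(x)$ is a knot, and the input gradients $\nabla h_p(x),\nabla h_v(x)$ are independent.
\item[(W2)] Some path of triples of $S$ leads from $v$ to $o$, its first atom has $t$ as a knot, and its later triples are live.
\item[(W3)] Every hidden node is live or frozen.
\end{itemize}
The \emph{equations} of the witness are
\begin{equation}
\label{eq:witness}
g_v(x)=0,\qquad [u_{pv}]_s=\lambda(x)\,[\phi_{pv}]_s,
\end{equation}
where $\lambda=\langle\nabla g_v,\nabla h_v\rangle/|\nabla h_v|^2$. They are linear in the splines of $u$ that enter~$v$. A witness for $(p,s,o)$ is a point with $h_p(x)=s$, $\nabla h_p(x)\ne0$, and (W3). Its equation is $[u_{po}]_s=0$.

For hidden $v$, the knot $t$ is transmitted downstream by the factors
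\begin{equation}
\label{eq:kappa}
\kappa_w=
\begin{cases}
[\phi_{vw}]_t,& w\in V_{\ell+1},\\
\sum_q\phi_{qw}'(h_q)\kappa_q,& w\text{ in a later layer}.
\end{cases}
\end{equation}
A witness is \emph{clean} if every node other than $p,v,o$ is frozen or off the knots and, when $v$ is hidden, $\kappa_o(x)\ne0$.

\begin{proposition}[Equations at a clean crossing]
\label{prop:local}
Let $u$ be a Fisher null that vanishes on all edges entering $V_1,\dots,V_{\ell-1}$. Then $u$ satisfies the equations of every clean witness for $(p,s,v)$ with $v\in V_\ell$.
\end{proposition}

\begin{proof}
Near $x$, all nodes before layer $\ell$ are polynomials in the input. Put $\epsilon=h_p-s$. Then, for a polynomial~$C$,
\[
g_v=C+[u_{pv}]_s\,\epsilon_+^k .
\]
If $v=o$, then $g_v=\dot h_o\equiv0$. The side $\epsilon<0$ gives $C=0$, and the side $\epsilon>0$ gives $[u_{po}]_s=0$.

Let $v$ be hidden and put $\delta=h_v-t$. We first show that $g_v=0$ on the hypersurface $\delta=0$ near~$x$. By (W1) and continuity, it is enough to treat its points $x'$ with $\epsilon(x')\ne0$. Near $x'$, the functions $h_q$ and $\dot h_q=g_q$ are polynomials for all $q\in V_\ell$. For every later node $w$ there are polynomials $P_w,Q_w$ with
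\begin{align*}
h_w&=P_w+O(\delta_+^k),\\
\dot h_w&=Q_w+k\,\kappa_w\,g_v\,\delta_+^{k-1}+O(\delta_+^k).
\end{align*}
On layer $\ell+1$ this follows from (S2) and~\eqref{eq:tangent}. It passes to later layers because each later hidden node is constant or stays within one polynomial piece of the splines. Now $\dot h_o\equiv0$ gives $Q_o=0$ from the side $\delta<0$. Divide by $\delta^{k-1}$ on the other side and approach~$x'$. This gives $\kappa_o(x')g_v(x')=0$, and $\kappa_o\ne0$ near~$x$.

Next write $\delta=A+[\phi_{pv}]_s\epsilon_+^k$ near $x$, with $A$ a polynomial. By (W1), $A$ and $\epsilon$ are part of an analytic coordinate system. The polynomial $C$ vanishes on $\{A=0,\ \epsilon<0\}$, hence on $\{A=0\}$. Thus $C=\mu A$ with $\mu$ analytic, and comparing gradients gives $\mu(x)=\lambda(x)$. On $\{\delta=0,\ \epsilon>0\}$,
\[
0=g_v=\bigl([u_{pv}]_s-\mu\,[\phi_{pv}]_s\bigr)\epsilon^k .
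\]
Dividing by $\epsilon^k$ and approaching $x$ proves~\eqref{eq:witness}.
\end{proof}

\medskip

Our witnesses will have many nodes at knots simultaneously. The next proposition removes these coincidences without leaving the mask.

\begin{proposition}[Finite certificate for full rank]
\label{prop:certificate}
Suppose $\theta^*\in\R^S$ has a finite family of witnesses whose equations have only the solution $u=0$. Then almost every $\theta\in\R^S$ near $\theta^*$ is regular.
\end{proposition}

\begin{proof}
Fix a witness $x^*$ for $(p,s,v)$ with $v\in V_\ell$ hidden. Choose a two-dimensional subspace $E$ on which the two gradients in (W1) remain independent. For small $\zeta\in\R^{n_0}$ and $\theta\in\R^S$ near $\theta^*$, the implicit function theorem gives a point
\[
x(\zeta,\theta)=x^*+\zeta+e(\zeta,\theta),\qquad e(\zeta,\theta)\in E,
\]
with $h_p=s$ and $h_v=t$. It is a witness at $\theta$, and it does not depend on the coefficients after layer~$\ell$. We claim that it is clean for almost every $(\zeta,\theta)$.

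Regard the input values and the live hidden values as functions of independent variables $(e,\zeta,\theta)$. This map is a submersion: $\zeta$ together with one live coefficient per live node gives a triangular Jacobian with nonzero diagonal. The nodes $p,v$ are not frozen, since their gradients are nonzero. For any third unfrozen node $q\ne o$ and any real $\tau$, the set $\{h_p=s,\ h_v=t,\ h_q=\tau\}$ is therefore a $C^1$ manifold of codimension three. Its projection to the $(\zeta,\theta)$ space has measure zero. So, almost everywhere, each such $q$ avoids all knots and all peaks at $x(\zeta,\theta)$.

Let $v=w_0,w_1,\dots,o$ be the path in (W2), with atoms $b_{i_0},b_{i_1},\dots$. None of its nodes is frozen, so (S1) gives $b_{i_j}'(h_{w_j})\ne0$ almost everywhere for $j\ge1$. By~\eqref{eq:kappa}, $\kappa_{w_{j+1}}$ is affine in the coefficient $\theta_{w_jw_{j+1}i_j}$. Its slope is $[b_{i_0}]_t\ne0$ for $j=0$, and $b_{i_j}'(h_{w_j})\kappa_{w_j}$ for $j\ge1$. Induction and Fubini's theorem give $\kappa_o\ne0$ almost everywhere, which proves the claim. For $v=o$, use a line $E$ and codimension two, and omit the path.

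By Fubini's theorem again, almost every $\theta$ near $\theta^*$ has a clean witness near each given one. The equations depend continuously on $(x,\theta)$, so the new system still has only the zero solution. Each equation involves the splines entering a single node. Proposition~\ref{prop:local}, applied for $\ell=1,\dots,L$ in turn, shows that every Fisher null is zero.
\end{proof}

\medskip

In both of our constructions, each edge has at most one nonzero coefficient and each $(p,s,v)$ has a witness. By (S2), the equations then give
\begin{equation}
\label{eq:reduced}
u_{po}=0,\qquad u_{pv}=\gamma_{pv}\,\phi_{pv}\quad(v\text{ hidden})
\end{equation}
for some scalars $\gamma_{pv}$. Only these scalars remain to be eliminated.

\section{Sparse Networks of Maximal Fisher Rank}
\label{sec:sparse}

\subsection{Fixed-basis KANs}

Say that the knots \emph{straddle the origin} if $\tau_{k+1}\le0\le\tau_{G-1}$. The usual extended uniform grid on $[-1,1]$ does so as soon as it has two intervals.

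\begin{theorem}[Sparsest regular KAN]
\label{thm:exact}
Suppose the knots straddle the origin. Every regular parameter has at least $m_{\rm KAN}$ nonzero coefficients, with $m_{\rm KAN}$ as in~\eqref{eq:count}. If $n_0,\dots,n_{L-1}\ge4$, some regular parameter has exactly $m_{\rm KAN}$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $v$ be hidden. If no negative coefficient enters $v$, then $h_v\ge0$, so $b_1(h_v)\equiv0$. That atom is then a null direction on every edge leaving~$v$. If no positive coefficient enters $v$, the same holds for~$b_G$. If no nonzero coefficient leaves $v$, every direction entering $v$ is null. A regular network thus has two nonzero coefficients entering each hidden node and one leaving it. Counting layer by layer gives~\eqref{eq:count}.
\end{proof}

The construction is in Appendix~\ref{app:exact}. Its difficulty is that two atoms must drive a node across the entire grid, so their coefficients are large. Yet a node with one outgoing atom transmits only within that atom's support. We arrange each layer as two pairs of values. One pair moves to the desired knot crossing while the other nearly copies it. Two layers later the copies are subtracted, and the rest of the network stays near zero, where all its atoms are live.

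Some condition on the widths is necessary. Example~\ref{ex:bottleneck} shows that a layer of width one can force the count to grow linearly in~$G$.

\bigskip

Theorem~\ref{thm:exact} chooses the positions of the nonzero coefficients. With more parents per node, these positions can be prescribed.

\begin{theorem}[Prescribed masks]
\label{thm:mask}
Let $T=4L(G+k+1)$, and let $r,\Delta$ be positive integers with $r\ge4G\,(1+\ln(r\Delta))$. Suppose that in the mask $S$ every hidden node has at least $3TGr$ parents and at least one child, and no node has more than $\Delta$ children. Then $\R^S$ contains a regular parameter.
\end{theorem}

For a fixed depth and dictionary, $O(\log\Delta)$ parents suffice, and the retained atoms are arbitrary. The proof, in Appendix~\ref{app:mask}, prescribes the values and two derivatives of every node at $T$ inputs and solves for the coefficients.

\subsection{ReLU MLPs}

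On the same layers, let $z_v=c_v+\sum_pw_{pv}y_p$, where $y_p=x_p$ at inputs and $y_p=(z_p)_+$ at hidden units. The prediction is~$z_o$. Here $X$ has finite second moments and a density that is positive on $(0,1)^{n_0}$. A mask is a set of weights, and all biases are free.

Each hidden unit has a rescaling null, which multiplies its incoming parameters and divides its outgoing weights~\cite[Prop.~5]{tf}. Call an MLP parameter \emph{regular} if every hidden preactivation is almost surely nonzero and these nulls span $\ker\FIM$. They are then independent, as shown below. The rank is therefore the number of parameters minus the number of hidden units, which is the largest possible value. Put
\[
m_0=n_1+\sum_{\ell=2}^{L-1}\max(n_\ell,n_{\ell-1})+n_{L-1}.
\]

\begin{theorem}[Sparse regular ReLU networks]
\label{thm:relu}
\leavevmode
\begin{enumerate}
\item At a regular parameter, each hidden unit has a nonzero incoming weight and a nonzero outgoing weight.
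\item Let $S$ contain all output weights. Suppose the inputs and hidden units can be given two colors so that every hidden unit has parents of both colors and, outside $V_{L-1}$, children of both colors. Then $\R^S$ contains a regular parameter.
\item If $n_0,\dots,n_{L-1}\ge2$, the least number of nonzero weights at a regular parameter lies between $m_0$ and $2m_0+L$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} In a nontrivial combination of rescaling nulls, take an earliest unit with a nonzero multiplier. On the parameters entering that unit, the combination is a nonzero multiple of their current values, which are not all zero. This proves independence. It also shows that, at a regular parameter, a nonzero null supported on the parameters entering one node $w$ must have $w$ hidden and be proportional to those parameters.

If $v$ has no nonzero outgoing weight, all directions entering $v$ are null, which contradicts this. If $v$ has no nonzero incoming weight, then $y_v$ is constant. Trading a weight from $v$ to a node $w$ against the bias $c_w$ gives a nonzero null with $\dot z_w=0$. Proportionality would force $z_w\equiv0$, again a contradiction.

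\smallskip
\emph{Part 2.} Define an invertible affine map $F=(F_1,F_2)$ and a rectangle $U$ by
\begin{align*}
F_{1,2}(y)&=\tfrac14+\tfrac12y_1\pm100\,(y_1+y_2-1),\\
U&=\{|z_1+z_2-1|\le\tfrac14,\ |z_1-z_2|\le1.1\}.
\end{align*}
Then $F_1+F_2\ge\frac12$ when $y_1\ge0$. The set $F^{-1}(U)$ is given by $|y_1-\frac12|\le\frac14$ and $|y_1+y_2-1|\le0.0055$, so
\begin{equation}
\label{eq:nest}
F^{-1}(U)\subset U\cap(0,1)^2 .
\end{equation}
At $\theta^*$, give a hidden unit of color $j$ the preactivation $F_j(\bar y_1,\bar y_2)$, where $\bar y_i$ is the mean activation of its parents of color~$i$. Set the output weights to one. Let $\Pi\cong\R^2$ be the plane of inputs that are constant on each color. On $\Pi$, units of the same layer and color agree.

Take $\theta\in\R^S$ close to $\theta^*$ with two properties.
\begin{itemize}
\item[(G1)] Every nonempty sum of weight products along distinct paths of $S$ is nonzero.
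\item[(G2)] For each activation pattern, consider the affine functions that represent the hidden preactivations. Any of them with a common zero in $\Pi$ have independent gradients along~$\Pi$.
\end{itemize}
Both hold almost everywhere. For (G2), the gradients depend only on the weights, while the constant terms are an invertible triangular function of the biases. By (G2), hidden preactivations are almost surely nonzero. Also, two of them vanish together at only finitely many points of $\Pi$, and three never do.

Let $u$ be a null. We subtract rescaling nulls layer by layer, so assume that $u$ vanishes on the parameters entering $V_1,\dots,V_{\ell-1}$. For $v\in V_\ell$ put $g_v=\dot z_v=u_v+\sum_pu_{pv}y_p$. We must show that its coefficients are a multiple of $(c_v,(w_{pv})_p)$ if $v$ is hidden, and are zero if $v=o$.

Suppose $v$ is the only hidden unit whose preactivation vanishes at a point $x\in(0,1)^2\subset\Pi$. Locally $z_o=P+\kappa\,(z_v)_+$, where $P$ is affine in the input and $\kappa$ sums the weight products along paths from $v$ through active units. Since $F_1+F_2\ge\frac12$, one whole color is active in each hidden layer. So $S$ contains such a path, and $\kappa\ne0$ by (G1). Subtracting the expressions for $\dot z_o=0$ on the two sides of $\{z_v=0\}$ gives $\dot\kappa z_v+\kappa g_v=0$. Hence
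\begin{equation}
\label{eq:proportional}
g_v=\lambda z_v\quad\text{near $x$ in }\R^{n_0}
\end{equation}
for a constant~$\lambda$. This settles $\ell=1$, because $z_v$ changes sign on $(0,1)^2$ by~\eqref{eq:nest}.

For $\ell\ge2$, work on $R=F^{-(\ell-1)}(U)\subset\Pi$, with affine coordinates $(z_1,z_2)=F^{\ell-1}(x)\in U$. By~\eqref{eq:nest}, all hidden units before layer $\ell-1$ are active on~$R$. Each $z_p$ with $p\in V_{\ell-1}$ is therefore affine on $R$ and close to $z_1$ or~$z_2$. The lines $\{z_p=0\}$ are distinct and meet the interior of~$R$. If $v=o$, then $g_v\equiv0$ has no kink on any of them, so all its coefficients vanish.

Let $v$ be hidden. Its retained incoming weights have one sign, and some parent is active at each point of~$R$. Hence $z_v$ is strictly monotone in the direction $(1,1)$. At $\theta^*$, the term $\pm100(\Sigma-1)$, with $\Sigma=(z_1)_++(z_2)_+$, determines the sign of $z_v$ whenever $|\Sigma-1|\ge0.01$. We have $\Sigma\le0.925$ on the side $z_1+z_2=\frac34$, and $\Sigma\ge1.25$ on the opposite side. So $\{z_v=0\}\cap R$ is a polygonal arc joining the other two sides. At one end $z_1>0.9$ and $z_2<-0.09$, and at the other end the roles are reversed. This description persists at~$\theta$, so the arc meets every line $\{z_p=0\}$.

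Relation~\eqref{eq:proportional} holds at all but finitely many points of the arc. Its multiplier can change only where the arc meets one of these lines. There, by (G2), $z_v$ is nonconstant along the line and the arc crosses it. Continuity of $g_v$ along the line makes the two multipliers equal. Thus a single $\lambda$ serves along the whole arc. The function $g_v-\lambda z_v$ has no kink at any crossing, so $u_{pv}=\lambda w_{pv}$ for every $p$, and then $u_v=\lambda c_v$.

\smallskip
\emph{Part 3.} Part~1 gives the lower bound. For the upper bound, split each layer into two colors as evenly as possible. Use $2n_1$ weights in the first layer. Between hidden layers, join each pair of color classes, of sizes $a$ and $a'$, by $\max(a,a')$ edges that cover both. This takes at most $2\max(n_\ell,n_{\ell-1})+1$ weights per layer, and Part~2 applies.
\end{proof}

\section{Consequences for Pruning}
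\label{sec:pruning}

At the networks of Theorem~\ref{thm:exact}, every atom has positive effective exposure in the sense of~\cite{tf}. The exposure rule therefore marks no deletion as rank-free. Deleting any $j$ of the zero coefficients leaves the function unchanged and lowers the Fisher rank by exactly~$j$. At constant width $n$, this takes the rank from $G((L-1)n^2+n)$ down to $(2L-1)n$. By the lower bound, no regular network permits a larger drop of this kind.

\bigskip

Tavory and Feder attribute the rank loss caused by zeros to closed paths. For random masks, the two events have the same threshold.

\begin{theorem}[Random pruning]
\label{thm:threshold}
Fix $L$, the dictionary, and $c>0$, and let $n_0=\dots=n_{L-1}=n$. Retain the output layer, and retain each other KAN coefficient independently with probability
\[
\frac{c\ln n}{Gn}.
\]
As $n\to\infty$, the probability that $\R^S$ contains a regular parameter tends to $0$ if $c<1$ and to $1$ if $c>1$. The same holds for the weights of a ReLU MLP, with $G=1$.
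\end{theorem}

We use the local lemma~\cite{el,as} in the following form. Suppose each of finitely many events has probability at most $\pi$ and is mutually independent of all but $d$ others. If $\mathrm e\pi(d+1)\le1$, then with positive probability none occurs.

\begin{proof}
Outside the output layer, edges are present independently with probability $(c+o(1))\ln n/n$. Each first-layer node, independently, has no parent with probability $n^{-c+o(1)}$. For $c<1$ such a node exists with probability tending to one. In a KAN it is identically zero, so a direction on an outgoing edge changes that edge only by a constant. In fact two such nodes exist with probability tending to one, and their directions into a common node are linearly dependent. For an MLP, use Part~1 of Theorem~\ref{thm:relu}.

Let $c>1$. The Chernoff bound for a given random degree to be at most $a\ln n$ when $a<c$, or at least $a\ln n$ when $a>c$, is
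\[
n^{-c+a\ln(\mathrm ec/a)+o(1)}.
\]
This is $o(1/n)$ for a small constant $a=a_0$ and for a large constant $a=a_1$. With probability tending to one, all random in-degrees and out-degrees thus lie between $a_0\ln n$ and $\Delta=\lceil a_1\ln n\rceil$.

For a KAN and large $n$, Theorem~\ref{thm:mask} applies with $r=\lfloor a_0\ln n/(3TG)\rfloor$. For an MLP, color the nodes independently at random. Each parent or child set in Theorem~\ref{thm:relu} is monochromatic with probability at most $2^{1-a_0\ln n}$, and it meets at most $2\Delta^2$ such sets. The local lemma gives the required coloring.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\subsection{Conclusion}

A regular KAN needs a positive and a negative coefficient entering each hidden node, and a nonzero coefficient leaving it. From width four on, the count imposed by these requirements is attained. Under random pruning, both KANs and ReLU MLPs admit maximal Fisher rank down to the density at which nodes become disconnected. Above these limits, the number of zeros alone certifies no loss of rank.

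\subsection{Related Work}

The question comes from~\cite{tf}, whose Theorem~4 treats one edge block. Wang et al.~\cite{wang} analyze the Gram matrix of a single KAN layer. They and Actor et al.~\cite{actor} describe the nulls caused by partition of unity. Identifiability of analytic KANs with one hidden layer is studied in~\cite{shallow,fronzi}, and the deep analytic case is posed as a conjecture in~\cite{shallow}. The closest sparse result is Fronzi's Theorem~4.1 in~\cite{fronzi}. It allows nodes that read few inputs, with one hidden layer and at least twice as many inputs as nodes. Its conclusion is global uniqueness of edge functions up to gauge. Ours is local and concerns spline coefficients, but it allows any depth and any widths of at least four, and it attains the minimum support.

For sigmoidal networks with one hidden layer, Fukumizu~\cite{fukumizu} characterized nonsingularity of the Fisher matrix by irreducibility. For ReLU networks, maximal functional dimension was established under width conditions in~\cite{pl,glr}, and for all widths at least two by Grillo and Mont\'ufar~\cite{gm}. The latter also prove global identifiability, which we do not. Theorem~\ref{thm:relu} adds that the maximal dimension occurs at linear sparsity and within prescribed masks.

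Two ideas in our proofs come from this line of work. Reading an edge from the crossing of two nonsmooth loci is the bent-hyperplane method of Rolnick and Kording~\cite{rk}, also used in~\cite{glr,gm}. Proposition~\ref{prop:local} is an infinitesimal spline counterpart. Keeping some unit active in every layer is the transparency condition of Phuong and Lampert~\cite{pl}. Our use of the local lemma follows the hypergraph coloring argument of Erd\H{o}s and Lov\'asz~\cite{el}.

Shahverdi et al.~\cite{smk} show that subnetworks of polynomial networks give singular points. Our networks keep every node in use and remain regular. Pasande et al.~\cite{pasande} study which nodes lie on input-output paths under random masks, and Theorem~\ref{thm:threshold} connects that question to Fisher rank.

\subsection{Limitations and Open Questions}

We prove that regular parameters exist, and not that training finds them. Two of the constructions perturb networks with duplicated nodes, so their least positive Fisher eigenvalues may be very small. The sparsity needed for a given condition number is open.

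Our KAN dictionary has simple knots and no SiLU atom, and the inputs cover the extended grid. If the inputs stay where the atoms sum to one, partition of unity creates nulls at every parameter, and the target rank must be lowered. A SiLU atom takes both signs, so our lower bound does not apply to it. The exact KAN count for widths two and three is open, as is the exact ReLU count.

\appendices

\section{The sparsest regular KAN}
\label{app:exact}

Let $i$ be the largest index with $\tau_i<0$, and put $B_1=b_i$ and $B_2=b_{i+1}$. The interior of their common support is $I=(t_-,t_+)=(\tau_i,\tau_{i+k})$. It contains $0$, and its endpoints are knots of both atoms.

If $\psi$ is a nonzero combination of $B_1$ and $B_2$, then $|\psi|$ attains its maximum in~$I$. Indeed, on each of the two closed knot intervals adjacent to $I$, $\psi$ is a multiple of some $(z-\tau)^k$, which has no critical point with nonzero value. In particular, $B_\beta(I)=(0,\max B_\beta]$ for $\beta=1,2$.

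A \emph{state} is a real $2\times2$ matrix. It is \emph{admissible} if neither column is zero. For $\Lambda>0$ define
\[
F_\Lambda(z)_{\beta\alpha}=\Lambda\bigl(B_\beta(z_{\alpha1})-B_\beta(z_{\alpha2})\bigr).
\]
Row $\alpha$ of $z$ determines column $\alpha$ of $F_\Lambda(z)$, and a state with equal columns is sent to zero.

\begin{proposition}[Preimages]
\label{prop:preimage}
Let $z'$ be admissible. For all large $\Lambda$, it has an admissible preimage in $I^{2\times2}$ at which $F_\Lambda$ has nonsingular derivative.
\end{proposition}

\begin{proof}
Treat each column of $z'$ separately. In a suitable basis $\psi,\chi$ of the span of $B_1,B_2$, the equations for the corresponding row $(y_1,y_2)$ are
\[
\psi(y_1)=\psi(y_2),\qquad \chi(y_1)-\chi(y_2)=1/\Lambda .
\]
Let $y_0\in I$ maximize $|\psi|$, and assume $\psi(y_0)>0$. By (S3), $\chi'(y_0)\ne0$, and $\psi'$ is positive just left of $y_0$ and negative just right of it.

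For small $a>0$, take the two solutions of $\psi=\psi(y_0)-a$ next to~$y_0$. The difference of their $\chi$ values is continuous in $a$, is nonzero, and tends to zero. With the solutions suitably ordered, it takes the value $1/\Lambda$ for every large~$\Lambda$. The solutions approach $y_0$ without equaling it, so they are nonzero for large~$\Lambda$. At these two points $\psi'$ has opposite signs and $\chi'$ has the same sign, so the Jacobian is nonsingular.
\end{proof}

\begin{proposition}[Test states]
\label{prop:test}
Fix matrix positions $c$ and $c'=(\beta,\alpha)$, and a knot~$s$. For all large $\Lambda$ and every $\varepsilon>0$, there is an admissible $z$, with entries in $[\tau_0,\tau_{G+k}]$, such that $z'=F_\Lambda(z)$ satisfies the following.
\begin{itemize}
\item[(a)] $z_c=s$ and $z'_{c'}\in\{t_-,t_+\}$, and these two entries have independent differentials in~$z$.
\item[(b)] Each row of $z$ has an entry in~$I$. Each row of $z'$ has an entry in $I$ or has both entries off the knots.
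\item[(c)] The columns of $z'$ differ by less than~$\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose $c$ lies in column~1. The other case only changes a sign. For large $\Lambda$, one of the numbers $B_\beta(s)-t_\pm/\Lambda$ lies in $(0,\max B_\beta)$. So there are $y\in I$ and $t\in\{t_-,t_+\}$ with
\[
\Lambda(B_\beta(s)-B_\beta(y))=t,\qquad B_\beta'(y)\ne0 .
\]
Let $\beta'=3-\beta$. If $\Lambda(B_{\beta'}(s)-B_{\beta'}(y))$ equals a knot $\tau$, then $\psi(y)=\psi(s)$ for the nonzero spline $\psi=\tau B_\beta-tB_{\beta'}$. By (S3) this leaves finitely many $y$, and each $y$ determines~$\Lambda$. For large $\Lambda$ it therefore does not occur.

Start with both rows of $z$ equal to $(s,y)$. Then $z'$ has equal columns, its row $\beta$ is $(t,t)$, and its other row is off the knots. In the row of $z$ other than $\alpha$, move $y$ slightly so that the corresponding entry $t$ of $z'$ enters~$I$. Now (a)--(c) hold, and column~2 of $z$ is nonzero because its entries differ. If $s=0$, also move the entry of column~1 other than $z_c$ by a much smaller amount, and restore $z'_{c'}=t$ by adjusting $z_{\alpha2}$. The remaining conditions are open.
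\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
\emph{The mask.} Color four inputs, and all nodes of each hidden layer, by the four matrix positions, using every color. A node of color $(\beta,\alpha)$ will have parents of both colors $(\alpha,1)$ and $(\alpha,2)$, and of no other color. Each is attached through the single atom~$B_\beta$. The first layer then uses $2n_1$ coefficients.

Choose the hidden colorings backward from $V_{L-1}$. Given that of $V_\ell$ with $\ell\ge2$, let $d_\alpha$ count its nodes whose color lies in column~$\alpha$. Choose class sizes $a_{\alpha j}\ge1$ on $V_{\ell-1}$, with all $a_{\alpha j}\le d_\alpha$ if $n_{\ell-1}\le2n_\ell$, and all $a_{\alpha j}\ge d_\alpha$ otherwise. This is possible because $n_{\ell-1}\ge4$ and $\sum_{\alpha,j}d_\alpha=2n_\ell$. Join class $(\alpha,j)$ to those $d_\alpha$ nodes by $\max(a_{\alpha j},d_\alpha)$ edges that cover both sets. The layer uses $\max(n_{\ell-1},2n_\ell)$ coefficients. Finally, join each node of $V_{L-1}$ to $o$ through~$B_1$. The mask $S$ has $m_{\rm KAN}$ triples, and every hidden node has a child.

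\smallskip
\emph{The parameter $\theta^*$.} For a hidden node of color $(\beta,\alpha)$ in $V_\ell$, divide a total coefficient $\Lambda_\ell$ equally among its parents of color $(\alpha,1)$. Divide $-\Lambda_\ell$ equally among those of color $(\alpha,2)$. Set the output coefficients to one. Nodes of the same layer and color then compute the same function. Each layer is described by a state, and consecutive states are related by~$F_{\Lambda_\ell}$.

We choose the gains backward, keeping a finite list of admissible states for each layer. On layer $L-1$, list all states with one entry a knot and the other entries~1. For $\ell=L-1,\dots,1$, take $\Lambda_\ell$ large enough for Proposition~\ref{prop:test} with every $(c,c',s)$, and for Proposition~\ref{prop:preimage} with every state listed on layer~$\ell$. List the resulting test states and preimages on layer $\ell-1$.

For these test states, take $\varepsilon$ so small that the induced states on all hidden layers after $\ell$ lie in $I^{2\times2}$. This is possible because the later gains are already fixed, each $F_\Lambda$ is Lipschitz and vanishes on states with equal columns, and $0\in I$.

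\smallskip
\emph{The witnesses.} Let $v\in V_\ell$ be hidden with color $c'$, let $p\in V_{\ell-1}$ have color $c$, and let $s$ be a knot. Follow the preimages of the test state for $(c,c',s)$ back to the four colored inputs, and set the other inputs to zero. This gives $x\in\Omega$. The map from the colored inputs to the state of layer $\ell-1$ has nonsingular derivative at $x$, so (a) gives (W1).

Hidden nodes before layer $\ell$ and after layer $\ell+1$ are live, because their parents have values in~$I$. By (b), the nodes of layer $\ell$ are live, and the hidden nodes of layer $\ell+1$ are live or frozen. This is (W3). Every path from $v$ to $o$ satisfies (W2), since $t_\pm$ are knots of both atoms and all later hidden values lie in~$I$.

If $p$ is an uncolored input, take any of these witnesses for $v$ and reset $x_p=s$. The states listed on layer $L-1$, followed back to the inputs, give witnesses for every $(p,s,o)$.

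\smallskip
\emph{The equations.} Every $(p,s,v)$ now has a witness, so a solution $u$ has the form~\eqref{eq:reduced}. For hidden $v$ of color $(\beta,\alpha)$, it follows that
\[
g_v=\gamma'B_\beta(z_{\alpha1})+\gamma''B_\beta(z_{\alpha2})
\]
for some constants $\gamma',\gamma''$, where $z$ is the state of the preceding layer. At the witness with $c=(\alpha,1)$ and $s=\tau_0$, the first atom value is zero and the second is positive by (b). Thus $g_v(x)=0$ gives $\gamma''=0$. Taking $c=(\alpha,2)$ gives $\gamma'=0$.

Hence $g_v\equiv0$, so $\lambda=0$ at every witness for~$v$. By~\eqref{eq:witness}, all $[u_{pv}]_s$ vanish. Proposition~\ref{prop:certificate} now gives a regular parameter in~$\R^S$.
\end{proof}

\begin{example}[A layer of width one]
\label{ex:bottleneck}
Let $V_{\ell-1}=\{p\}$ and $n_\ell\ge2$. Suppose fewer than $G/(2k+1)$ nonzero coefficients enter~$V_\ell$. The open support of an atom meets at most $2k+1$ open supports, including its own. So some atom $b_i$ overlaps none of those in use. Wherever $b_i(h_p)>0$, all of layer $\ell$ is zero, and each $\partial h_o/\partial h_v$ with $v\in V_\ell$ is constant. The derivatives of $h_o$ in the coefficients $\theta_{pvi}$, $v\in V_\ell$, are then all multiples of $b_i(h_p)$, and $\FIM$ is singular. A regular network of this shape needs at least $G/(2k+1)$ nonzero coefficients.
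\end{example}

\section{Regular KANs on prescribed masks}
\label{app:mask}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
A \emph{test} is a triple $\omega=(\ell,s,\alpha)$ with $1\le\ell\le L$, a knot $s$, and $\alpha\in\{1,2,3,4\}$. There are $T$ tests.

\smallskip
\emph{Labels.} By the pigeonhole principle, each hidden node $v$ has $3Tr$ parents attached through one atom $b_{a(v)}$. Divide them into batches of size $r$, three for each test. Give each non-output node $q$ an independent label $(\alpha_q,i_q)$. Here $\alpha_q$ is uniform on $\{1,2,3,4\}$, and $i_q$ is independently uniform among the atom indices that leave $q$ in~$S$. For an input without children, take $i_q=1$.

A batch for $v$ and $(\ell,s,\alpha)$ fails if none of its nodes has label $(\alpha,a(v))$. This has probability at most $\mathrm e^{-r/(4G)}$. Each batch meets at most $r\Delta$ batches, itself included. By the local lemma, some labeling has no failure. Fix one, and select a node with the required label from each batch. Each hidden node now has $3T$ distinct selected parents.

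\smallskip
\emph{Prescribed values.} For each hidden $q$, choose a nonzero knot $t_q$ of $b_{i_q}$. For each test $\omega=(\ell,s,\alpha)$ and each non-output node $q$, prescribe a value and two directional derivatives by
\[
J_q^\omega=
\begin{cases}
(s,1,0),& q\in V_{\ell-1},\ \alpha_q\ne\alpha,\\
(t_q,0,1),& q\in V_\ell,\ \alpha_q\ne\alpha .
\end{cases}
\]
In all other cases call $J_q^\omega$ \emph{free}. Draw the free vectors independently from densities on $\operatorname{int}(\supp b_{i_q})\times\R^2$. The vectors of the input nodes specify a point $x^\omega\in\Omega$ and two directions at that point.

An atom $b$ acts on such vectors by
\[
\widehat b(z,\xi_1,\xi_2)=(b(z),\,b'(z)\xi_1,\,b'(z)\xi_2).
\]
This map has Jacobian determinant $b'(z)^3$, which is nonzero almost everywhere on the support.

For hidden $v$, form the $3T\times3T$ matrix whose column for a selected parent $p$ is $(\widehat b_{a(v)}(J_p^\omega))_\omega$. Group the columns by test. The diagonal $3\times3$ blocks are images of free vectors that appear nowhere else in this matrix. Conditionally on all other vectors, their entries have a joint density. The determinant is a nonzero polynomial in these entries, since its part of top degree is the product of the block determinants. Almost surely, all these matrices are invertible. We can therefore solve
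\[
\sum_{p\text{ selected}}\theta^*_{p,v,a(v)}\,\widehat b_{a(v)}(J_p^\omega)=J_v^\omega
\qquad\text{for all }\omega .
\]
Set all other coefficients to zero. By induction on the layers, $\theta^*\in\R^S$ realizes every prescribed value and derivative.

\smallskip
\emph{The witnesses.} Let $\omega=(\ell,s,\alpha)$, $p\in V_{\ell-1}$, and $v\in V_\ell$. Suppose $\alpha_p\ne\alpha$ and, if $v$ is hidden, $\alpha_v\ne\alpha$. Then $x^\omega$ is a witness for $(p,s,v)$. The prescribed vectors give the conditions on values and gradients. Every hidden node is live through its selected parents for~$\omega$. For (W2), start at $v$ and leave each node $q$ along a triple with atom $b_{i_q}$. The first atom has the knot $t_v$, and the later triples are live because their source vectors are free. A suitable $\alpha$ always exists, so every $(p,s,v)$ has a witness.

\smallskip
\emph{The equations.} Let $u$ solve the equations of all these witnesses. It has the form~\eqref{eq:reduced}. Fix a hidden $v$ and parents $p,p'$, possibly equal, with $\phi_{pv},\phi_{p'v}\ne0$. Choose $\alpha\notin\{\alpha_p,\alpha_{p'},\alpha_v\}$ and a knot $s$ of $b_{a(v)}$. The same point $x^\omega$ is a witness for $(p,s,v)$ and for $(p',s,v)$, so
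\[
\gamma_{pv}=\lambda(x^\omega)=\gamma_{p'v}.
\]
Thus $u_{pv}=\gamma\phi_{pv}$ for all $p$, with a single scalar $\gamma$, and $g_v=\gamma h_v$. Finally, $0=g_v(x^\omega)=\gamma t_v$ gives $\gamma=0$. Proposition~\ref{prop:certificate} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{liu}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou, and M.~Tegmark, ``KAN: Kolmogorov-Arnold networks,'' in \emph{Proc. ICLR}, 2025.

\bibitem{tf}
A.~Tavory and M.~Feder, ``Fisher simplicity in Kolmogorov-Arnold networks and multilayer perceptrons,'' arXiv:2609.32503, 2026.

\bibitem{gm}
M.~Grillo and G.~Mont\'ufar, ``Most ReLU networks admit identifiable parameters,'' arXiv:2605.03601, 2026.

\bibitem{deboor}
C.~de~Boor, \emph{A Practical Guide to Splines}. Springer, 1978.

\bibitem{schumaker}
L.~L. Schumaker, \emph{Spline Functions: Basic Theory}, 3rd~ed. Cambridge University Press, 2007, ch.~4.

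\bibitem{el}
P.~Erd\H{o}s and L.~Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in \emph{Infinite and Finite Sets}. North-Holland, 1975, pp.~609--627.

\bibitem{as}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley, 2016, ch.~5.

\bibitem{wang}
Y.~Wang, J.~W. Siegel, Z.~Liu, and T.~Y. Hou, ``On the expressiveness and spectral bias of KANs,'' in \emph{Proc. ICLR}, 2025.

\bibitem{actor}
J.~A. Actor, G.~Harper, B.~Southworth, and E.~C. Cyr, ``Leveraging KANs for expedient training of multichannel MLPs via preconditioning and geometric refinement,'' arXiv:2505.18131, 2025.

\bibitem{shallow}
``Global identifiability of shallow Kolmogorov-Arnold networks,'' arXiv:2612.09318, 2026.

\bibitem{fronzi}
M.~Fronzi, ``Uniqueness of shallow Kolmogorov-Arnold networks: Sparse nodes, few inputs, and exact reconstruction,'' arXiv:2612.38050, 2026.

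\bibitem{fukumizu}
K.~Fukumizu, ``A regularity condition of the information matrix of a multilayer perceptron network,'' \emph{Neural Networks}, vol.~9, no.~5, pp.~871--879, 1996.

\bibitem{pl}
M.~Phuong and C.~H. Lampert, ``Functional vs.\ parametric equivalence of ReLU networks,'' in \emph{Proc. ICLR}, 2020.

\bibitem{glr}
J.~E. Grigsby, K.~Lindsey, and D.~Rolnick, ``Hidden symmetries of ReLU networks,'' in \emph{Proc. ICML}, 2023.

\bibitem{rk}
D.~Rolnick and K.~P. Kording, ``Reverse-engineering deep ReLU networks,'' in \emph{Proc. ICML}, 2020.

\bibitem{smk}
V.~Shahverdi, G.~L. Marchetti, and K.~Kohn, ``Learning on a razor's edge: Identifiability and singularity of polynomial neural networks,'' in \emph{Proc. ICLR}, 2026.

\bibitem{pasande}
M.~Pasande, M.~Jaworski, J.~Rook, and E.~Mocanu, ``When sparsity breaks connectivity: Functional reachability and guided topology dynamics in extreme sparse training,'' arXiv:2610.17425, 2026.

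\end{thebibliography}

\end{document}
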